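# Target Defense against Sequentially Arriving Intruders That Share a Compass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Pourghorban, Dorothy, Shishika, Von Moll and Maity, in which one defender protects a disc from slower intruders that arrive one at a time at uniformly random angles. Their capture percentage is derived for intruders that approach radially until they sense the defender, on the grounds that a detour can only help the defender. We show that detours help the intruders at every parameter choice allowed in that work for which the percentage is below 100. The intruders need a common reference direction, but no communication, memory or randomness. We also find the percentage that the defender can secure against arbitrary routes and communication. Silent intruders attain this floor exactly for an infinite family of parameters with zero sensing radius. As the speed ratio tends to zero, with the target radius and radial crossing time fixed, they close at least 5/9 of the gap to the floor in the limit. For all but countably many crossing times they close all of it.

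## I. Introduction

Guarding a region with a mobile agent is one of the original problems of differential game theory [1]. When both agents see each other and the defender is faster, the Apollonius circle decides the outcome [1]–[3]. When the intruder has a limited sensor, the defender can also choose when to reveal itself [4].

Pourghorban et al. [5] introduced a sequential version in which each game starts where the previous one left the defender. An intruder that cannot breach draws the defender away from the target, and the long-run capture fraction is $1/(2-\theta_{\max}/\pi)$ for a certain angle $\theta_{\max}$. Their intruders are prescribed to move radially until they sense the defender. Footnote 1 of [5] argues, without a formal proof, that any other approach benefits the defender, because the intruder loses time and does not know which way to turn.

The radial approach is retained for periodic arrivals [6], conical environments [7] and Dubins dynamics [8]. In a related single game it is derived from a minimum-time objective [9]. The closest work on cooperation is [10], where each intruder knows its predecessor's entry point and chooses its own.

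In this paper, we keep the uniformly random arrivals of [5] and let the intruders choose their approach. They agree in advance on $k$ equally spaced *gates* on the target boundary. Each intruder heads for the nearest gate and, if it must be captured, arranges for this to happen on or near a ray through a gate. Its successor then knows the defender's angle approximately modulo $2\pi/k$. For large $k$ the detours cost $O(k^{-2})$, while rounding the defender's reach down to a whole number of gates can gain order $1/k$. Quantizing a state so that a later teammate can infer it is an idea from Witsenhausen's counterexample [11], [12]. Here the quantized state is the opponent's position.

Under the assumptions of [5], and excluding the case of perfect defense, the main contributions are:

(i) the exact capture fraction against intruders with arbitrary routes and communication, which is a floor for all teams (Theorem 1);

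(ii) a proof that a gate rule always holds every defender strictly below the fraction of [5] (Theorem 2);

(iii) for zero sensing radius, an arithmetic condition that is necessary for silent deterministic intruders to reach the floor, and sufficient under a speed bound (Theorem 3); and

(iv) a proof that gate rules approach the floor for slow intruders, up to an explicit term that vanishes when a limiting angle is an irrational multiple of $\pi$ (Theorem 4).

These results refute the footnote's claim. They do not contradict the formula of [5] for intruders that are required to move radially.

Section II formulates the problem. Sections III and IV treat the two phases of a single game, and Section V analyzes the sequence. Section VI gives numerical examples, and Section VII concludes.

*Notation:* Vectors are bold, $\hat{\mathbf u}(\theta)=[\cos\theta,\ \sin\theta]^\intercal$, and $\operatorname{dist}$ is the distance between angles modulo $2\pi$.

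## II. Problem Formulation

The target is the closed disc of radius $r_T$ about the origin. The *target sensing region* (TSR) is the surrounding annulus, of outer radius $R=r_T+\rho_T$. The defender $\mathbf x_D$ has maximum speed 1 and starts at the origin. The intruder $\mathbf x_A$ has maximum speed $\nu\in(0,1)$ and sensing radius $\rho_A\ge0$.

A game ends in *capture* when the agents coincide, and in *breach* when the intruder reaches the target uncaptured. Ties go to the defender. The next intruder then appears at radius $R$, at an independent uniform angle.

On arrival, an intruder selects a *route*: a path in the TSR, of finite duration, that ends at its first visit to the target. It follows the route until *contact*, the first time that $\|\mathbf x_A-\mathbf x_D\|\le\rho_A$. As in [5], an intruder that can force a breach at contact does so. Otherwise it may move as it likes.

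The defender knows the team's strategy, and its position at time $t$ may depend on the intruder's path up to time $t$. All strategies are measurable. Our upper bounds hold whether or not the defender may chase an intruder out of the TSR, and the defenders we construct never need to. If a game never ends, there are no further captures.

Let $c_i$ be the probability that intruder $i$ is captured. The *capture fraction* is $J=\limsup_N N^{-1}\sum_{i\le N}c_i$.

**Definition 1.** A team is *silent* if all intruders use the same deterministic rule, the route depends only on the intruder's own arrival angle, and the later motion depends only on what it observes in its own game. We set
$$V_{\rm sil}=\inf_{\text{silent teams}}\ \sup_{\text{defenders}}J.\qquad\triangle$$

### A. Parametric Assumptions

Put $\alpha=(1-\nu^2)^{-1}$, $\gamma=\nu\alpha$ and $\beta=\nu\gamma$. Let $T=\rho_T/\nu$ be the radial crossing time, and let $r_c=r_T+2\gamma\rho_A$ be the radius of the capture circle of [5]. Throughout, we assume
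$$r_c+\rho_A\le R,\qquad r_c\le T,\qquad T<r_c+r_T.\tag{1}$$
The first two conditions are the assumption of [5]. If the third fails, the defender captures every intruder.

We use two functions repeatedly:
$$\begin{aligned}\tau(\xi)&=\tfrac1\nu\|R\hat{\mathbf u}(\xi)-r_T\hat{\mathbf u}(0)\|=\sqrt{T^2+4Rr_T\nu^{-2}\sin^2(\xi/2)},\\ \delta(r,\omega)&=\|r\hat{\mathbf u}(\omega)-r_T\hat{\mathbf u}(0)\|=\sqrt{(r-r_T)^2+4rr_T\sin^2(\omega/2)}.\end{aligned}\tag{2}$$
They are the straight-line travel times of the intruder and the defender to a point of the target boundary.

### B. Apollonius Disc and Guarding

Write $a=\|\mathbf x_A\|$, $d=\|\mathbf x_D\|$ and $\ell=\|\mathbf x_A-\mathbf x_D\|$. The *Apollonius disc* $\{\mathbf p:\|\mathbf p-\mathbf x_A\|\le\nu\|\mathbf p-\mathbf x_D\|\}$ has center $\mathbf x_C=\alpha\mathbf x_A-\beta\mathbf x_D$ and radius $\gamma\ell$. The intruder can run straight to any point of this disc without being captured earlier.

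The defender *guards* if $\nu\|\mathbf p-\mathbf x_D\|\le\|\mathbf p-\mathbf x_A\|$ for every target point $\mathbf p$, that is, if $\|\mathbf x_C\|\ge r_T+\gamma\ell$. If it does not guard at contact, the intruder breaches. Since $\|\mathbf x_C\|^2=\alpha a^2-\beta d^2+\gamma^2\ell^2$, guarding is equivalent to
$$\ell\le\Lambda(a,d):=\frac{a^2-\nu^2d^2-(1-\nu^2)r_T^2}{2\nu r_T}.\tag{3}$$
Equality means that the disc is externally tangent to the target.

For a unit vector $\mathbf w$, a vector $\mathbf v$ and a scalar $\lambda$, expansion gives
$$\|\mathbf v+\beta\lambda\mathbf w\|^2-\gamma^2\lambda^2=\alpha\big(\|\mathbf v\|^2-\nu^2\|\mathbf v-\lambda\mathbf w\|^2\big).\tag{4}$$
The following lemma is classical parallel pursuit [2].

**Lemma 1.** A guarding defender can force capture within the current Apollonius disc. △

*Proof.* The defender keeps $\mathbf x_D=\mathbf x_A+\ell\mathbf w$ with $\mathbf w$ fixed. It takes $\dot\ell=-\lambda$, where $\lambda\ge1-\nu$ solves $\|\dot{\mathbf x}_A-\lambda\mathbf w\|=1$. By (4), $\|\dot{\mathbf x}_C\|\le\gamma\lambda$, so the discs are nested. The distance $\ell$ reaches zero in finite time. Until then the intruder is interior to the disc, and hence outside the target. ∎

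### C. Guarded Arc

By (3), a defender at radius $r_c$ guards against a new arrival exactly when their angular separation is at most $\Theta_g$, where
$$4Rr_c\sin^2(\Theta_g/2)=\Lambda(R,r_c)^2-(R-r_c)^2.\tag{5}$$
This is the angle of [5, Lemma 2]. It lies in $(0,\pi)$, because at separations $0$ and $\pi$ the head-on meeting points have coordinates $(R+\nu r_c)/(1+\nu)>r_T$ and $(R-\nu r_c)/(1+\nu)<r_T$ along the intruder's ray.

The guarding positions form a convex set, which contains the origin because $T\ge r_T$. Hence a defender at any radius $r\le r_c$ also guards at separations up to $\Theta_g$.

The *critical configuration* is $\mathbf x_D=r_c\hat{\mathbf u}(0)$, $\mathbf x_A=R\hat{\mathbf u}(\Theta_g)$. Its center $\mathbf x_C$ is a positive combination of $\hat{\mathbf u}(\Theta_g)$ and $\hat{\mathbf u}(\pi)$, so it has polar angle $\omega^*\in(\Theta_g,\pi)$. The disc meets the target only at $r_T\hat{\mathbf u}(\omega^*)$. With $\xi^*=\omega^*-\Theta_g$, we have
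$$\tau(\xi^*)=\delta(r_c,\omega^*),\qquad R\sin\xi^*=\nu^2r_c\sin\omega^*,\qquad R\cos\xi^*>r_T.\tag{6}$$
These hold because the tangent point is on the Apollonius circle, $\mathbf x_C$ is parallel to $\hat{\mathbf u}(\omega^*)$, and $\mathbf x_A$ is interior to the disc.

## III. Partial Information Phase

### A. Engagement Surface

Following [5], an *engagement configuration* is one with $\ell=\rho_A=\Lambda(a,d)$. Its disc lies within radius $r_c$, and it has $a\le r_T+(\beta+\gamma)\rho_A<R$. A guarding defender can reach such a configuration whatever the route.

**Lemma 2.** Suppose that at time $t_0$ the defender guards from distance $\ell_0\ge\rho_A$, and that the intruder continues along a route. Then the defender can reach an engagement configuration without knowing the route in advance. If $\ell_0>\rho_A$, there is no earlier contact. △

*Proof.* Write $\mathbf x_D(t_0)=\mathbf x_A(t_0)+\ell_0\mathbf w$. Since $\beta<\gamma$, the function $\ell\mapsto\|\mathbf x_A(t)-\beta\ell\mathbf w\|-\gamma\ell-r_T$ is strictly decreasing. Its zero $L(t)$ is continuous in $t$, satisfies $L(t_0)\ge\ell_0$, and vanishes at the end of the route. The defender plays
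$$\mathbf x_D(t)=\mathbf x_A(t)+\ell(t)\mathbf w,\qquad \ell(t)=\min\Big\{\ell_0,\ \min_{t_0\le s\le t}L(s)\Big\}.$$
It always guards, and the first time that $L(t)=\rho_A$ has the required properties.

It remains to check the speed. While $\ell$ is constant, the defender copies the intruder's motion. Suppose $s<t$, $\ell(t)=L(t)$ and $\lambda=\ell(s)-\ell(t)>0$, and put $\mathbf v=\mathbf x_A(t)-\mathbf x_A(s)$. Then
$$\gamma\lambda\le\|\mathbf x_C(s)\|-\|\mathbf x_C(t)\|\le\|\mathbf v+\beta\lambda\mathbf w\|.$$
By (4), the defender's displacement satisfies $\|\mathbf v-\lambda\mathbf w\|\le\|\mathbf v\|/\nu\le t-s$. Every interval on which $\ell$ changes is an interval of this kind followed by one on which $\ell$ is constant. ∎

Let $\theta_{\max}$ be the largest $\theta\in[0,\pi]$ for which some engagement configuration $(\mathbf x_A,\mathbf x_D)=(a\hat{\mathbf u}(0),\mathbf e)$ satisfies
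$$\|r_c\hat{\mathbf u}(\theta)-\mathbf e\|\le(R-a)/\nu.\tag{7}$$
This is the angle of [5, Theorem 1], optimized over the engagement surface.

Lemma 2 gives $\theta_{\max}\ge\Theta_g$. Guarding gives $\|\mathbf e-r_T\hat{\mathbf u}(0)\|\le(a-r_T)/\nu$, so $\delta(r_c,\theta_{\max})\le T$, with equality if $\rho_A=0$. Thus $0<\theta_{\max}<\pi$. We write
$$V_{\rm rad}=\frac1{2-\theta_{\max}/\pi},\qquad V_g=\frac1{2-\Theta_g/\pi}.$$
The first is the capture fraction of [5].

### B. Reachability under Small Perturbations

The next two lemmas are used only for Theorem 2. Put $K=(1-\nu^2)r_T^2+2\nu r_T\rho_A$, so that $\Lambda(a,d)\ge\rho_A$ is equivalent to $a\ge\sqrt{\nu^2d^2+K}$.

**Lemma 3.** Let $\rho_A>0$. There is a constant $C$ with the following property. If $\theta\in[0,\pi]$ satisfies (7) with its right side increased by $\varepsilon\in[0,1]$, then $\theta\le\theta_{\max}+C\varepsilon$. △

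*Proof.* By reflection, we may take $\mathbf e=d\hat{\mathbf u}(\phi)$ with $\phi\in[0,\pi]$. These engagement configurations form a compact set, on which we define
$$F=r_c^2+d^2-2r_cd\cos(\theta-\phi)-(R-a)^2/\nu^2.$$
By maximality, $F>0$ for $\theta>\theta_{\max}$, and therefore $F\ge0$ at $\theta_{\max}$.

Consider a configuration with $F=0$ at $\theta_{\max}$. There $\partial_\theta F=2r_cd\sin(\theta_{\max}-\phi)\ge0$, and we claim the inequality is strict. We have $d>0$, since otherwise $F$ would vanish for all $\theta$. The only other way to have equality is $\phi=\theta_{\max}\in(0,\pi)$.

In that case the nearby engagement configurations are smoothly parametrized by $a$, through $\nu^2d^2=a^2-K$ and the law of cosines. Along this curve $d'=a/(\nu^2d)>1/\nu$. Since $F=0$ gives $|r_c-d|=(R-a)/\nu>0$, we obtain
$$\frac{dF}{da}=-2(r_c-d)d'+\frac2\nu|r_c-d|\ne0.$$
This contradicts $F\ge0$ and proves the claim.

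Thus $\partial_\theta F$ is bounded below by a positive constant near the zeros of $F$, and $F$ is bounded away from zero elsewhere. By compactness, $F\ge c(\theta-\theta_{\max})$ on $[\theta_{\max},\pi]$ for a uniform $c>0$. The hypothesis gives $F\le O(\varepsilon)$. ∎

**Lemma 4.** Let $\rho_A>0$ and $\mathbf z=r\hat{\mathbf u}(0)$ with $r_T\le r\le r_c$. Suppose that
$$(\mathbf x-\mathbf z)\cdot(\mathbf p-\mathbf z)\le0\quad\text{for all target points }\mathbf p,\tag{8}$$
and that a defender starting at $\mathbf x$ captures the intruder. Then at some time $t$ the planned route is at a point $a\hat{\mathbf u}(\varphi)$ with $a\le r_T+(\beta+\gamma)\rho_A$, and some engagement configuration $(a'\hat{\mathbf u}(\varphi),\mathbf e)$ satisfies
$$\|\mathbf z-\mathbf e\|\le t+(a-a')/\nu.\qquad\triangle$$

*Proof.* Let $P$ be the projection onto the convex hull of the target and $\mathbf z$. It is nonexpansive and fixes the target, so it preserves guarding and does not increase norms. By (8), $P\mathbf x=\mathbf z$.

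If contact occurs at a positive time, the defender then guards from distance $\rho_A$. Apply Lemma 2 along the rest of the planned route, and let $\mathbf y$ be the projection of the defender's resulting position. If contact occurs at time zero, then $\mathbf z$ guards from distance at least $R-r\ge\rho_A$. Apply Lemma 2 from $\mathbf z$, and let $\mathbf y$ be the resulting position.

In both cases we obtain a time $t>0$ and a route point $a\hat{\mathbf u}(\varphi)$ with the stated bound on $a$. The point $\mathbf y$ guards against it, $\|\mathbf y-\mathbf z\|\le t$, and $\Lambda(a,\|\mathbf y\|)\ge\rho_A$.

Now consider an auxiliary intruder that moves radially at speed $\nu$ from $(a+\nu t)\hat{\mathbf u}(\varphi)$. An auxiliary defender moves uniformly from $\mathbf z$ to $\mathbf y$ during $[0,t]$. The inequality
$$\|\mathbf x_A\|\ge\sqrt{\nu^2\|\mathbf x_D\|^2+K}$$
holds at time $t$. It also holds at time zero, because $a+\nu t\ge R\ge r+\rho_A$. Its left side is affine in time and its right side is convex, so $\Lambda\ge\rho_A$ throughout.

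The initial distance is at least $\rho_A$. At the first time it equals $\rho_A$, or at time $t$ if this never happens, the auxiliary defender guards from distance at least $\rho_A$. Lemma 2 along the radial path gives an engagement at some radius $a'$. It occurs at time $t+(a-a')/\nu$. ∎

### C. Gate Routes

**Lemma 5.** If a defender starting at $\mathbf x$ captures an intruder whose route would end at $\mathbf g$ at time $t_f$, then $\|\mathbf x-\mathbf g\|\le t_f$. △

*Proof.* At the contact time $t$ the defender guards, so $\|\mathbf x_D(t)-\mathbf g\|\le\|\mathbf x_A(t)-\mathbf g\|/\nu\le t_f-t$. ∎

Fix $k$ with $R\cos(\pi/k)>r_T$. The *gates* are the points $r_T\hat{\mathbf u}(2\pi j/k)$, and the *spokes* are the rays from the origin through them. The *gate route* goes straight to the nearest gate at full speed. Its duration is almost surely less than $\tau(\pi/k)$.

Let $\mathcal C(r,\chi)$ be the union of the $k$ closed cones of half-angle $\chi$ that open outward along the spokes from apexes at radius $r$. Every gate route lies in $\mathcal C(r_T,\chi_k)$, where $\chi_k<\pi/2$ and
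$$\sin\chi_k=\frac{R\sin(\pi/k)}{\nu\,\tau(\pi/k)}.\tag{9}$$

**Proposition 1.** Let $r\ge r_T$, and let $n$ be an integer with $1\le n\le k/2$ and
$$\delta(r,2\pi n/k)\ge\tau(\pi/k).\tag{10}$$
A defender starting in $\mathcal C(r,\pi n/k)$ captures an intruder on a gate route with probability at most $(2n-1)/k$. △

*Proof.* Say the defender starts at $\mathbf x$ in the cone with apex $\mathbf z=r\hat{\mathbf u}(0)$. Take a gate $\mathbf g=r_T\hat{\mathbf u}(\omega)$ with $2\pi n/k\le|\omega|\le\pi$. The vector $\mathbf z-\mathbf g$ makes an angle at most $\pi/2-|\omega|/2$ with $\hat{\mathbf u}(0)$. Hence $(\mathbf x-\mathbf z)\cdot(\mathbf z-\mathbf g)\ge0$, and
$$\|\mathbf x-\mathbf g\|\ge\|\mathbf z-\mathbf g\|\ge\tau(\pi/k).$$
By Lemma 5, an intruder using this gate is almost surely not captured. There are $2n-1$ other gates, each used with probability $1/k$. ∎

## IV. Full Information Phase

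If the defender guards at contact, the intruder selects a point of the Apollonius disc, runs straight to it and waits. We use two selections.

- The *plain retreat* is that of [5]. It selects the point farthest from the origin.
- The *snapped retreat* takes the spoke nearest in angle to $\mathbf x_C$ and selects the outermost point of the disc on that spoke. If the contact distance is less than $\rho_A$, which can happen only on arrival, the intruder stays where it is.

**Lemma 6.** (a) Under the plain retreat, every capture occurs at radius at least $r_c$.

(b) Suppose $\rho_A>0$, $R\cos(\pi/k)\ge r_c$ and $(R+\beta\rho_A)\sin(\pi/k)\le\gamma\rho_A$. Then the snapped retreat is well defined. Every capture occurs either at radius $R$, or on a spoke at radius at least $r_k=h(r_T+\gamma\rho_A)$, where
$$h(x)=x\cos(\pi/k)+\sqrt{\gamma^2\rho_A^2-x^2\sin^2(\pi/k)}.$$
Moreover, $0\le r_c-r_k=O(k^{-2})$ as $k\to\infty$. △

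*Proof.* If the contact distance is less than $\rho_A$, the intruder is at radius $R\ge r_c$, and the claims about the capture point are immediate. Otherwise the disc has radius $\gamma\rho_A$, and $r_T+\gamma\rho_A\le\|\mathbf x_C\|\le R+\beta\rho_A$. This gives (a).

For (b), the nearest spoke is within angle $\pi/k$ of $\mathbf x_C$. It therefore meets the disc and leaves it at radius at least $h(\|\mathbf x_C\|)$. The function $h$ is concave, and $h(R+\beta\rho_A)\ge r_c\ge r_k$. Hence $h(\|\mathbf x_C\|)\ge r_k$. The last estimate follows by Taylor expansion. ∎

## V. Analysis of the Game

The two phases combine into the following silent strategy.

> **Algorithm 1: Gate rule**
>
> 1. On arrival, move at full speed toward the nearest of the $k$ gates.
> 2. At contact, test condition (3).
> 3. If it fails, breach.
> 4. Otherwise, perform the retreat (plain or snapped) agreed on in advance.

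Suppose that after any capture, the next intruder is captured with conditional probability at most $q$. Then $c_{i+1}\le qc_i+(1-c_i)$, and summing over $i$ gives
$$J\le\frac1{2-q}.\tag{11}$$
The reverse inequality holds if every game ends, that conditional probability is at least $q$, and every breach is followed by a capture.

### A. Percentage of Capture against Arbitrary Teams

**Theorem 1.** Assume (1). The defender has a strategy with $J\ge V_g$ against every team, even one whose members are told its position on arrival. Conversely, let $M>\pi/\min\{\Theta_g,\pi-\omega^*\}$ be an integer. If each captured intruder can tell its successor which of $M$ equal sectors contains the capture point, the team can force $J\le V_g$. △

*Proof.* The defender moves to the origin and waits there until it first guards. If this happens no later than contact, it switches to the strategy of Lemma 2 and then to that of Lemma 1.

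Suppose a game starts with the defender at radius at most $r_c$. The initial distance almost surely exceeds $\rho_A$. If the defender first guards at a positive time, the disc is then tangent to the target. In either case a switch leads to contact in an engagement configuration, and hence to capture at radius at most $r_c$.

If there is no switch, the intruder breaches. This takes time at least $T\ge r_c$, so the defender ends at the origin. By Section II-C, the next intruder is captured with probability at least $\Theta_g/\pi$ after a capture, and with probability 1 after a breach. Thus $J\ge V_g$.

For the converse, the intruders use the plain retreat, and they approach radially when there is no message. After a message, measure angles from the new arrival. Let $I$ be the part of the announced sector lying in $(\Theta_g,2\pi-\Theta_g)$. By the choice of $M$, the set $I$ is an interval of length less than $2\pi-2\omega^*$. Therefore
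$$I\subset(\xi+\omega^*,\ \xi+2\pi-\omega^*)\quad\text{for some }|\xi|\le\xi^*.$$

The intruder heads straight for $r_T\hat{\mathbf u}(\xi)$. By (6), this is a valid route of duration at most $\delta(r_c,\omega^*)$. Lemmas 5 and 6(a) exclude capture when the defender's angle lies in $I$. So (11) applies with $q=\Theta_g/\pi$. ∎

### B. The Radial Approach Is Never Optimal

**Theorem 2.** For all parameters satisfying (1), some gate rule satisfies $\sup_{\rm defenders}J<V_{\rm rad}$. Consequently,
$$V_g\le V_{\rm sil}<V_{\rm rad}.\qquad\triangle$$

*Proof.* Put $s=2\pi/k$ and write $\theta_{\max}=(m+f)s$, with $m$ an integer and $0\le f<1$. There is an $\eta>0$ such that
$$2/3\le f\le1-\eta\tag{12}$$
for infinitely many $k$. If $\theta_{\max}/2\pi$ is irrational, this follows from density. Otherwise its denominator $b$ is at least 3, because $0<\theta_{\max}<\pi$, and $f=1-1/b$ occurs infinitely often. We take $k$ large among these values. Note that $\tau(\pi/k)=T+O(k^{-2})$.

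*Case $\rho_A=0$.* Captures occur on the route, and $\chi_k\to0$. Also, $\delta(r_T,(m+1)s)-T$ is positive and of order $1/k$. Proposition 1 applies with $r=r_T$ and $n=m+1$. It gives $q=(2m+1)/k<\theta_{\max}/\pi$, and (11) finishes this case.

*Case $\rho_A>0$.* We use the snapped retreat. After a capture at $\mathbf x$, relabel the spokes so that the nearest one has angle zero, and put $\mathbf z=r_k\hat{\mathbf u}(0)$.

Condition (8) holds whenever $\mathbf x-\mathbf z$ is zero or makes an angle at most $\arccos(r_T/r_k)$ with $\hat{\mathbf u}(0)$. By Lemma 6(b) that angle is $O(1/k)$, so Lemma 4 applies. If the next intruder is captured, it yields a route point $a\hat{\mathbf u}(\varphi)$ at a time $t$.

The route still has to reach the target, so $t+(a-r_T)/\nu\le\tau(\pi/k)$. Hence
$$\|r_c\hat{\mathbf u}(0)-\mathbf e\|\le\frac{R-a'}\nu+\big(\tau(\pi/k)-T\big)+(r_c-r_k).$$
By Lemma 3, $\operatorname{dist}(\varphi,0)\le\theta'$, where $\theta'=\theta_{\max}+O(k^{-2})$ is independent of the play. Write $\theta'=(m+f')s$, so that $f'=f+O(1/k)$.

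We next show that this route point is closer in angle to the gate than the arrival point is, by a fixed factor. In the frame of its gate, the point is $\lambda R\hat{\mathbf u}(\xi)+(1-\lambda)r_T\hat{\mathbf u}(0)$, where $|\xi|\le\pi/k$ is the arrival offset. Its first coordinate $x_1$ satisfies
$$r_T+2\lambda\gamma\rho_A\le x_1\le r_T+(\beta+\gamma)\rho_A<r_c.$$
Thus $\lambda\le(1+\nu)/2$, and its offset $\vartheta$ from the gate satisfies
$$|\tan\vartheta|=\Big(1-\frac{(1-\lambda)r_T}{x_1}\Big)|\tan\xi|\le\Big(1-\frac{(1-\nu)r_T}{2r_c}\Big)|\tan\xi|.$$
For large $k$ it follows that $\vartheta$ lies between $0$ and $\kappa\xi$, for a constant $\kappa\in(0,1)$.

Finally, consider a captured intruder with arrival angle $\theta_A\in[0,\pi)$ and gate angle $js$.

- If $j\le m$, then $\theta_A\le(m+\frac12)s$.
- If $j=m+1$, then $\varphi\le\theta'$ forces $(m+1)s-\theta_A\ge(1-f')s/\kappa$.
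- If $j\ge m+2$, then $\varphi\ge(m+\frac32)s>\theta'$, which is impossible.

Negative angles are symmetric, so almost every captured arrival satisfies
$$|\theta_A|\le\theta'-s\min\big\{f'-\tfrac12,\ (1-f')(\kappa^{-1}-1)\big\}.$$
By (12), the subtracted term is at least a positive constant times $1/k$, whereas $\theta'-\theta_{\max}=O(k^{-2})$. For large $k$, (11) therefore holds with some $q<\theta_{\max}/\pi$. ∎

### C. Exact Percentage of Capture for Blind Intruders

An intruder with $\rho_A=0$ learns nothing about the defender before it is captured. Even so, a silent team can do exactly as well as a team that is told the defender's position.

**Theorem 3.** Assume (1) and $\rho_A=0$. If $V_{\rm sil}=V_g$, then there are integers $k,n$ with
$$\xi^*=\pi/k,\qquad\omega^*=2\pi n/k.\tag{13}$$
Conversely, if (13) holds and $\nu\le\tan(\omega^*/2)$, then the rule with $k$ gates is optimal among all teams, and
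$$V_{\rm sil}=V_g=\frac{k}{2k-2n+1}.\qquad\triangle$$

*Proof of sufficiency.* By (6) and (9), $\sin\chi_k=\nu\cos(\omega^*/2)\le\sin(\omega^*/2)$. Every route, and hence every capture point, therefore lies in $\mathcal C(r_T,\pi n/k)$. By (6), condition (10) holds with equality. Proposition 1 gives $q=(2n-1)/k=\Theta_g/\pi$. Now apply (11) and Theorem 1.

*Proof of necessity.* Fix a silent team, and let $y(\theta)$ be the angle at which the route from arrival angle $\theta$ ends. Consider the defender that goes to this endpoint and waits whenever its distance from it is at most $\tau(\theta-y(\theta))$. Otherwise it goes to the origin. It stays in the target, so every capture occurs at an endpoint.

From the origin, this defender always captures. From the boundary point at angle $x$, it captures whenever $\operatorname{dist}(x,\theta)\le\Theta_g$. It also captures whenever $(x,\theta,y(\theta))$ belongs to the open set
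$$U=\{(x,\theta,y):\operatorname{dist}(x,\theta)>\Theta_g,\ \ \delta(r_T,x-y)<\tau(\theta-y)\}.$$

Let $Q$ be the law of $(\theta,y(\theta))$, let $\mu$ be its second marginal, and put $\varepsilon=(\mu\otimes Q)(U)$. The capture that follows a breach has angular law $\mu$. With $p=\Theta_g/\pi$, we get
$$c_{i+1}\ge(1-c_i)+pc_i+\varepsilon(1-c_{i-1}),\qquad\text{so}\qquad J\ge\frac{1+\varepsilon}{2-p+\varepsilon}.$$
This bound equals $V_g$ at $\varepsilon=0$ and is strictly increasing.

If $V_{\rm sil}=V_g$, there is therefore a sequence of teams with $\varepsilon\to0$. Pass to a weak limit of their laws on the torus, and again call it $Q$, with second marginal $\mu$. Since $U$ is open, $(\mu\otimes Q)(U)=0$.

Let $S$ and $G$ be the supports of $Q$ and $\mu$. The first projection of $S$ is the whole circle, the second is $G$, and
$$(G\times S)\cap U=\emptyset.\tag{14}$$
We determine $G$ in three steps.

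*Invariance.* Fix $x\in G$. Let $\theta$ decrease to $x+\Theta_g$, and choose $(\theta,y)\in S$. By (14), $r_T\hat{\mathbf u}(y)$ lies in the Apollonius disc of $R\hat{\mathbf u}(\theta)$ and $r_T\hat{\mathbf u}(x)$. The limiting disc meets the target only at angle $x+\omega^*$. Hence $(x+\Theta_g,x+\omega^*)\in S$. Together with the mirrored argument, this shows that $G$ is invariant under rotation by $\pm\omega^*$.

*Separation.* Take $x'\in(x+2\Theta_g,x+2\omega^*)$. It is more than $\Theta_g$ from $x+\Theta_g$ and less than $\omega^*$ from $x+\omega^*$. By (6), $(x',x+\Theta_g,x+\omega^*)\in U$, so $x'\notin G$. Rotating by $-2\omega^*$ gives $G\cap(x-2\xi^*,x)=\emptyset$. Thus $G$ is finite, with gaps at least $2\xi^*$. By invariance, $\omega^*=2\pi m/b$ for coprime positive integers with $2m<b$.

*Covering.* Suppose $(\theta,y)\in S$ and $\operatorname{dist}(\theta,y)>\xi^*$. Then $\tau(\theta-y)>\delta(r_T,\omega^*)$. The $2m+1$ distinct points $y+2\pi j/b$, $|j|\le m$, belong to $G$. By (14), all of them lie within $\Theta_g$ of $\theta$. But an arc of length $2\Theta_g<2m(2\pi/b)$ contains at most $2m$ points of that grid. This contradiction shows that every angle is within $\xi^*$ of $G$.

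All gaps of $G$ therefore equal $2\xi^*$, and invariance gives (13). ∎

**Corollary 1.** Let $n\ge2$ and $k=4n$. Let $\nu\in(0,1)$ solve
$$\nu^2=\big(1+\nu\sqrt{2-\nu^2}\big)\tan(\pi/k),$$
and put $r_T=1$ and $R=\nu^2/\sin(\pi/k)$. Then $V_{\rm sil}=V_g=4n/(6n+1)$ when $\rho_A=0$. For fixed $n$ and small $\rho_A>0$, both values are $4n/(6n+1)+O(\rho_A)$. △

*Proof.* A solution $\nu$ exists because $\tan(\pi/k)<1/2$. We have $R\hat{\mathbf u}(\pi/k)=[1+\nu\sqrt{2-\nu^2},\ \nu^2]^\intercal$. Hence $\tau(\pi/k)=\sqrt2$ and $1<T<\sqrt2$, so (1) holds for all small $\rho_A\ge0$.

Let $\rho_A=0$, and place the intruder at this point and the defender at $[0,1]^\intercal$. The Apollonius circle passes through $[1,0]^\intercal$, and its center lies on the first axis beyond that point. So this is a critical configuration up to symmetry, with $\omega^*=\pi/2$ and $\xi^*=\pi/k$. Theorem 3 applies.

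For $\rho_A>0$, the plain retreat ends within $2\gamma\rho_A$ of the route. In the proof of Proposition 1, an intruder using an excluded gate can then be captured only if its offset satisfies $\tau(\xi)\ge\tau(\pi/k)-2\gamma\rho_A$. This has probability $O(\rho_A)$. The matching lower bound follows from Theorem 1, since $\Theta_g$ is smooth in $\rho_A$ by (5). ∎

### D. Percentage of Capture for Slow Intruders

For slow intruders, the number of gates can be tuned so that (13) nearly holds. The next result allows every admissible sensing radius.

**Theorem 4.** Fix $r_T$ and $T\in[r_T,2r_T)$. Let $\nu\to0$ with $\rho_T=\nu T$ and with any $\rho_A=\rho_A(\nu)$ satisfying (1). Put $\theta_0=2\arcsin(T/2r_T)$. Let $b\ge3$ be the denominator of $\theta_0/2\pi$ in lowest terms, with $b=\infty$ if that number is irrational. Then
$$V_{\rm rad}-V_g=\frac{\pi\sin\theta_0}{2(2\pi-\theta_0)^2}\,\nu^2+O(\nu^3),\qquad\limsup_{\nu\to0}\frac{V_{\rm sil}-V_g}{V_{\rm rad}-V_g}\le\frac4{b^2}.$$
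The second bound is achieved by gate rules with the plain retreat. △

*Proof.* By (1), $\rho_A=O(\nu)$, $\gamma\rho_A=O(\nu^2)$ and $\beta\rho_A=O(\nu^3)$. Put $\xi_0=\nu^2\sin\theta_0$, and define $\omega_0\in(0,\pi)$ by $4r_cr_T\sin^2(\omega_0/2)=T^2$. Then $\omega_0=\theta_0-\sigma\xi_0$, where $0\le\sigma=O(1)$.

*Step 1: the two benchmarks.* We have $\Lambda(R,r_c)=T+\nu T^2/(2r_T)+O(\nu^3)$ and $R-r_c=\nu T+O(\nu^2)$. Multiplying (5) by $r_T/R$ gives
$$4r_cr_T\sin^2(\Theta_g/2)=T^2-\nu^2r_T^2\sin^2\theta_0+O(\nu^3).$$
Therefore
$$\Theta_g=\omega_0-\xi_0/2+O(\nu^3).\tag{15}$$

The inequality $\delta(r_c,\theta_{\max})\le T$ gives $\theta_{\max}\le\omega_0$. For a lower bound, take $\theta$ near $\theta_0$, and let $\mathbf w=[w_1,w_2]^\intercal$ be the unit vector from $r_T\hat{\mathbf u}(0)$ toward $r_c\hat{\mathbf u}(\theta)$. Choose $\zeta\ge0$ with
$$\|(r_T+\zeta)\hat{\mathbf u}(0)-\beta\rho_A\mathbf w\|=r_T+\gamma\rho_A.$$
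Then $\zeta\le\gamma\rho_A(1+\nu w_1)$. With $a=r_T+\zeta$ and $\mathbf e=a\hat{\mathbf u}(0)+\rho_A\mathbf w$, we have an engagement configuration, and
$$\begin{aligned}\|r_c\hat{\mathbf u}(\theta)-\mathbf e\|+\zeta/\nu&=\delta(r_c,\theta)-\rho_A+\zeta(1-\nu w_1)/\nu+O(\nu^4)\\&\le\delta(r_c,\theta)+\beta\rho_A+O(\nu^4).\end{aligned}$$
Condition (7) asks that the left side be at most $T$. Hence $\theta_{\max}=\omega_0+O(\nu^3)$. With (15), this proves the first assertion.

*Step 2: the capture points.* Take $k$ with $\pi/k=z\xi_0$ and $z\in[1/4,2]$. By (9), $\tan\chi_k=O(\nu)$.

Let $\mathbf y=[y_1,y_2]^\intercal$ be a capture point, in the frame of the intruder's gate. Put $e=\|\mathbf y\|-r_c$, which is nonnegative by Lemma 6(a). At contact $\|\mathbf x_A\|\le\|\mathbf y\|$, so the intruder is within $(e+2\gamma\rho_A)\tan\chi_k$ of the spoke. Also, $\|\mathbf x_C-\mathbf x_A\|\le\beta\rho_A$, and $\mathbf y$ is a bounded positive multiple of $\mathbf x_C$.

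It follows that $y_1>0$ and $|y_2|=O(\nu e+\beta\rho_A)$. For small $\nu$ and a constant $C$,
$$y_1-|y_2|\cot(\pi/8)\ge r_c+e-O(\nu e+\beta\rho_A)\ge r:=r_c-C\beta\rho_A\ge r_T.$$
Thus all captures lie in $\mathcal C(r,\pi/8)$.

Define $\omega_k\in(0,\pi)$ by $\delta(r,\omega_k)=\tau(\pi/k)$. From (2),
$$\omega_k=\omega_0+\tfrac12z^2\xi_0+O(\nu^3).\tag{16}$$
Let $n=\lceil k\omega_k/2\pi\rceil$. Since $\pi n/k\to\theta_0/2\in[\pi/6,\pi/2)$, Proposition 1 applies. It gives $q=(2n-1)/k$.

*Step 3: the number of gates.* By (16),
$$\frac{k\omega_k}{2\pi}=\frac{k\theta_0}{2\pi}+H(z)+O(\nu),\qquad H(z)=\frac z4-\frac{\sigma}{2z}.$$
Here $H'\ge1/4$, and changing $k$ by a bounded amount changes $z$ by $O(\nu^2)$. Fix a small $\eta>0$. We claim that for small $\nu$ we can choose $k$ with
$$|z-1|\le2/b+O(\nu^2),\qquad0\le n-k\omega_k/2\pi\le2\eta.\tag{17}$$

If $b=\infty$, there is a $B$ such that any $B$ consecutive multiples of $\theta_0/2\pi$ are $\eta/2$-dense modulo 1. Choose $k$ within $B$ of $\pi/\xi_0$ so that $k\theta_0/2\pi+H(1)+\eta$ is within $\eta/2$ of an integer.

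If $b<\infty$, the image of $[1-2/b,1+2/b]$ under $H$ has length at least $1/b$. Choose $z_0$ in this interval so that $H(z_0)+\eta$ is a multiple of $1/b$. Then choose $k$ within $b$ of $\pi/(z_0\xi_0)$ so that $k\theta_0/2\pi+H(z_0)+\eta$ is an integer.

In both cases (17) holds. Combining (15)–(17) gives
$$\pi q\le\omega_k-z\xi_0+8\eta\xi_0=\Theta_g+\tfrac12\xi_0\big((z-1)^2+16\eta\big)+O(\nu^3).$$
Since $\theta_{\max}-\Theta_g=\xi_0/2+O(\nu^3)$, inequality (11) bounds the limit superior by $4/b^2+16\eta$. Let $\eta\to0$. ∎

## VI. Numerical Results

The table gives capture percentages, obtained by evaluating the formulas above. The first two rows are the cases $n=2,3$ of Corollary 1, with rounded parameters. The third uses the simulation parameters of [5], for which numerical maximization gives $\theta_{\max}\approx115.0^\circ$.

| $r_T$ | $\rho_T$ | $\rho_A$ | $\nu$ | Radial | Gate rule, best defense | Floor |
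|---|---|---|---|---|---|---|
| 1 | 1.1475 | 0 | 0.9065 | 63.95 | 61.54 ($k=8$) | 61.54 |
| 1 | 0.9319 | 0 | $1/\sqrt2$ | 64.85 | 63.16 ($k=12$) | 63.16 |
| 5 | 10 | 1 | 0.8 | 73.47 | at most 73.24 ($k=52$) | 71.00 |

For the third row we use the snapped retreat with $k=52$ and $n=17$. The hypotheses of Lemma 6(b) hold, and $r_k\approx9.3881$. The cones $\mathcal C(r_k,17\pi/52)$ contain the circle of radius $R$. Moreover,
$$\delta(r_k,34\pi/52)^2\approx156.76>156.68\approx\tau(\pi/52)^2.$$
Proposition 1 and (11) give $J\le52/71$.

The proved gain in this row is small. Here $\Theta_g\approx106.5^\circ$ and $\omega^*\approx125.6^\circ$, so by Theorem 1, announcing only the quadrant of each capture already attains the floor.

## VII. Conclusion

In this paper, we allowed the intruders of [5] to choose their routes while keeping their arrivals uniformly random. Under (1), a shared reference direction always lets them push the capture fraction below $V_{\rm rad}$, and no communication can push it below $V_g$. Gate rules attain $V_g$ for an infinite family of games with zero sensing radius. For slow intruders they asymptotically close the whole gap whenever $\theta_0/\pi$ is irrational.

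We have not determined $V_{\rm sil}$ for general parameters, and we do not claim that the constant $4/b^2$ is sharp for finite $b$. Theorem 3 shows that a complete answer must depend on the arithmetic of the critical angles. Unequally spaced gates are a natural candidate for the remaining cases.
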